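# SKEWNESS AND THE TIME OF OBSERVATION IN ONCOGENETIC TREES

Claude

*Autonomous unpublished manuscript*

The guarantee for the standard oncogenetic tree algorithm assumes that the tree is not skewed. We ask which distributions of the observation time allow a timed tree to satisfy this assumption, and whether another edge weight can dispense with it. A non-skewed timed tree with a branch point exists if and only if the observation time does not have a decreasing failure rate. With exponential observation times and error-free frequencies, the algorithm misplaces every alteration that has a faster sibling. For every observation-time distribution, each pairwise weight smoother than a square root fails on some tree with three alterations. An explicit square-root weight reconstructs every timed tree whose observation time has an increasing failure rate, the exponential case included, and it tolerates small, possibly dependent errors. The tolerated error level and, up to a logarithmic factor, the sufficient sample size have the best possible order in the worst case.

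*Keywords:* Oncogenetic tree, skewness, failure rate, branching, robustness.

## 1. INTRODUCTION

Desper *et al.* (1999) proposed describing tumor progression by a rooted tree of genetic alterations, and recovering this tree from pairwise frequencies as a maximum weight branching. Szabo and Boucher (2002, 2008) replaced the branching computation by a greedy rule and added false positive and false negative errors. Both reconstruction theorems assume that the tree is not *skewed*. This is automatic for untimed trees. In the timed model, all branches of a tumor share one observation time, and the resulting correlation can make a tree skewed. Szabo and Boucher (2008) note this possibility, but do not determine when it happens.

Later work has taken other routes. Olde Loohuis *et al.* (2014) introduced another pairwise weight, CAPRESE, and analyzed it for untimed trees. Beerenwinkel and Sullivant (2009) studied a timed model on partial orders with an exponential observation time. Without errors, the order can be read from the combinations of alterations that never occur, so skewness is no obstacle to identifiability. This rule is discontinuous in the frequencies, however. For noisy data they scan a threshold on the fraction of incompatible observations, while Gerstung *et al.* (2009) fit an error rate by likelihood. To our knowledge, these methods come with no reconstruction guarantee for skewed timed trees observed with errors.

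We show that the failure rate of the observation time decides the matter. If it is decreasing, or constant as in the usual exponential assumption, then the only non-skewed timed trees are paths. In every other case, non-skewed trees of all shapes exist below a suitable initial path (Theorem 1). No smooth weight repairs the algorithm (Theorem 2), but a weight containing a square root does when the failure rate is increasing (Theorem 3). We also characterize the observation times for which some continuous weight always works (Theorem 4), and treat errors and sampling (Theorems 5 and 6). Our main tool, comparison with an exponential distribution through a single crossing of survival functions, is borrowed from reliability theory (Barlow and Proschan, 1975).

## 2. DEFINITIONS AND BASIC RESULTS

### 2.1. The Model

Let $T$ be a tree with root $M_0$ whose other vertices $M_1,\dots,M_n$ are alterations. The indicator of the presence of $M_i$ is $X_i$, and $X_0=1$. A *branch point* is a vertex, possibly the root, with at least two children. The *subtree* of $M_i$ consists of $M_i$ and its descendants.

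In an *untimed* tree, each edge is open independently with its own probability in $(0,1)$, and $X_i=1$ when the path to $M_i$ is open.

In a *timed* tree, the edge into $M_i$ takes an exponential time $E_i$ with rate $\lambda_i\in(0,\infty)$, and the tumor is observed at a time $\tau\in(0,\infty)$. All these times are independent. If $S_i$ is the sum of the edge times on the path to $M_i$, then $X_i=1$ when $S_i<\tau$. We call the distribution of $\tau$ the *clock*.

We use the following notation:

- $p_i=P(X_i=1)$ and $p_{ij}=P(X_i=X_j=1)$;
- $r_{ji}=P(X_j=0\mid X_i=1)=1-p_{ij}/p_i$;
- $p_{\min}=\min_i p_i$ and $\beta=\min_{i\ge1}(p_{\mathrm{parent}(i)}-p_i)$.

### 2.2. Clocks

Write $G(s)=P(\tau>s)$ and $L(x)=\mathbb Ee^{-x\tau}$, so that

$$1-L(x)=x\int_0^\infty e^{-xs}G(s)\,ds. \tag{1}$$

**Definition 1.** A clock has *increasing failure rate* (IFR) if $G$ is log-concave on $[0,\infty)$, and *decreasing failure rate* (DFR) if $G$ is log-convex there.

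Fixed times, uniform times, and gamma or Weibull times of shape at least one are IFR. Mixtures of exponentials, and gamma or Weibull times of shape at most one, are DFR. The exponential clock belongs to both classes.

The *residual clock* at $M_k$ is the distribution of $\tau-S_k$ given $X_k=1$. Its survival function is $G_k(s)=\mathbb EG(s+S_k)/p_k$, and we denote its Laplace transform by $L_k$. Given $X_k=1$, the subtree of $M_k$ is a timed tree with this clock. A child $M_i$ has $p_i=p_k(1-L_k(\lambda_i))$, so a suitable rate gives it any frequency in $(0,p_k)$.

**Lemma 0.** *Residual clocks of an IFR clock are IFR, and those of a DFR clock are DFR. For an IFR clock and $\theta>0$ there is $s_0\in[0,\infty]$ such that $G(s)-e^{-\theta s}$ is nonnegative for $s<s_0$ and nonpositive for $s>s_0$. For a DFR clock the signs are reversed.*

*Proof.* Mixtures of log-convex functions are log-convex by Hölder's inequality. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence, for $k\neq0$, the density $g$ of $S_k$ is log-concave, and in the IFR case so is $\int_0^\infty G(s+t)g(t)\,dt$. The sign statements follow from the monotonicity of $s^{-1}\log G(s)$. □

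### 2.3. Weights and Skewness

A *weight* is a function $W(p,v,z)$ that assigns the value $W(p_i,p_j,p_{ij})$ to the potential edge $\overrightarrow{M_jM_i}$. The *greedy algorithm* visits the alterations in increasing order of frequency and gives each its heaviest incoming edge from a vertex not yet visited. The standard weight is

$$w(M_j,M_i)=\log\frac{p_{ij}}{p_i(p_i+p_j)}.$$

**Definition 2.** A weight $W$ *reconstructs* $T$ if, for every $i\ge1$, the parent of $M_i$ is the unique maximizer of $W(p_i,p_j,p_{ij})$ among the vertices $M_j\ne M_i$ with $p_j\ge p_i$.

**Definition 3** (Desper *et al.*, 1999)**.** The tree is *skewed* if some $M_i$ and $M_j$, neither an ancestor of the other and with least common ancestor $M_k$, satisfy $p_{ij}/p_i\ge(p_i+p_j-p_{ij})/p_k$.

This inequality is equivalent to $w(M_j,M_i)\ge w(M_k,M_i)$. Among the ancestors of $M_i$, the weight $w(M_k,M_i)=-\log(p_k+p_i)$ is largest at the parent. Thus $w$ reconstructs every non-skewed tree. Sections 3 and 4 concern exact, error-free frequencies.

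## 3. SKEWNESS OF TIMED TREES

**Theorem 1.** *A clock admits a non-skewed timed tree with a branch point if and only if it is not DFR. More precisely:*

*(a) Let the clock be DFR, and let $M_i,M_j$ be distinct children of $M_k$ with $\lambda_i\le\lambda_j$. Then $w(M_j,M_i)\ge w(M_k,M_i)$, strictly if $\lambda_i<\lambda_j$. If siblings always have distinct rates and $T$ has $\ell$ leaves, then the greedy tree and every maximum weight branching for $w$ miss at least $\ell-1$ edges of $T$.*

*(b) Let the clock not be DFR. Then every rooted tree, after a suitable path is inserted above its root, has rates that make it non-skewed. If the clock is IFR and not exponential, no path is needed.*

The proof uses four lemmas. For any clock put

$$\Delta(x)=L(x)-(2-L(x))L(2x).$$

**Lemma 1.1.** *If $M_i,M_j$ are distinct children of $M_k$ with rates $x,y$, then $w(M_j,M_i)-w(M_k,M_i)$ has the sign of*

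$$2-L_k(x)-\frac{L_k(y)}{L_k(x+y)}. \tag{2}$$

*For $y=x$ this is the sign of $-\Delta(x)$, computed for the residual clock at $M_k$.*

*Proof.* Let $a=L_k(x)$, $b=L_k(y)$ and $c=L_k(x+y)$. Then $p_i=p_k(1-a)$, $p_j=p_k(1-b)$ and $p_{ij}=p_k(1-a-b+c)$. The required sign is that of

$$p_{ij}(p_k+p_i)-p_i(p_i+p_j)=p_k^2\,[(2-a)c-b]. \qquad\square$$

**Lemma 1.2.** *For all $x>0$, a DFR clock has $\Delta(x)\le0$, and a non-exponential IFR clock has $\Delta(x)>0$.*

*Proof.* Choose $\theta>0$ with $L(x)=\theta/(\theta+x)$, and let $f(s)=G(s)-e^{-\theta s}$. By Eq. (1), $\int_0^\infty e^{-xs}f(s)\,ds=0$. With $s_0$ from Lemma 0,

$$\frac{\Delta(x)}{2-L(x)}=\frac{\theta}{\theta+2x}-L(2x)=2x\int_0^\infty(e^{-xs}-e^{-xs_0})\,e^{-xs}f(s)\,ds.$$

The integrand is nonpositive for a DFR clock and nonnegative for an IFR clock. It vanishes almost everywhere only if the clock is exponential. □

Let $\mathcal A$ consist of two kinds of clocks. The first are the non-exponential IFR clocks. The second are those for which $G$ has bounded continuous first and second derivatives on $[0,\infty)$ and $G''(0)<G'(0)^2$.

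**Lemma 1.3.** *For a clock in $\mathcal A$, every rooted tree has rates that make it non-skewed.*

*Proof.* We first show that, for all large $x$, we have $\Delta(x)>0$ and the residual clock after one edge of rate $x$ is again in $\mathcal A$. This residual clock has survival function $\mathbb EG(s+E/x)/\mathbb EG(E/x)$, with $E$ standard exponential, and it converges to $G(s)$ as $x\to\infty$.

For a clock of the first kind, $\Delta(x)>0$ by Lemma 1.2. The residual clock is IFR. Its value of $\Delta(1)$ converges to a positive limit, so for large $x$ it is not exponential.

For a clock of the second kind, Taylor's formula gives

$$L(x)=1-\mathbb EG(E/x)=-\frac{G'(0)}x-\frac{G''(0)}{x^2}+o(x^{-2}).$$

Hence $\Delta(x)=[G'(0)^2-G''(0)]/(2x^2)+o(x^{-2})$, which is eventually positive. The residual survival function has the same smoothness as $G$, and its first two derivatives at zero converge to those of $G$. This proves the claim.

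Now give all edges into vertices of depth $d$ a common rate $x_d$, choosing $x_1,x_2,\dots$ in turn. Take $x_d$ so large that the claim applies to the residual clock at depth $d-1$. By Lemma 1.1, any two siblings at depth $d$ satisfy the strict inequality $w(M_j,M_i)<w(M_k,M_i)$. Replacing them by descendants changes $p_i,p_j,p_{ij}$ by amounts that tend to zero as all deeper rates tend to infinity. So there is $K_d$ such that, if all deeper rates exceed $K_d$, no pair with least common ancestor at depth $d-1$ causes skewness. It suffices to require also that $x_d>\max(K_1,\dots,K_{d-1})$. □

**Lemma 1.4.** *If the clock is not DFR, there is a timed path whose last vertex has a residual clock in $\mathcal A$.*

*Proof.* Let $\Gamma$ be the total time of four edges of rate $\mu$, and put $H(s)=\mathbb EG(s+\Gamma)$. The density of $\Gamma$ is twice continuously differentiable on the real line, with integrable derivatives. Hence $H$ has bounded continuous first and second derivatives.

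Suppose that $HH''\ge(H')^2$ on $[0,\infty)$ for every $\mu$. Then $\log H$ is convex on the interval where $H>0$. This interval is all of $[0,\infty)$, because a convex function is bounded below on bounded intervals. Letting $\mu\to\infty$ shows that $G$ is log-convex, a contradiction.

Thus for some $\mu$ we have $HH''<(H')^2$ at some point $t$, and by continuity we may take $t>0$. Append $d$ edges of rate $d/t$, with total time $\Gamma_d$. The residual survival function is now proportional to $\mathbb EH(s+\Gamma_d)$. As $d\to\infty$, the value of this function and its first two derivatives at zero converge to $H(t),H'(t),H''(t)$. For large $d$ the residual clock is therefore of the second kind. □

*Proof of Theorem 1.* (a) The residual clock at $M_k$ is DFR, so Eq. (2) is nonnegative at $y=x$ by Lemma 1.2. A DFR clock is not a point mass, so $\log L_k$ is strictly convex and Eq. (2) is strictly increasing in $y$. This gives the inequalities.

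If $\lambda_i<\lambda_j$, then $p_i<p_j$, and the greedy algorithm does not attach $M_i$ to $M_k$. A maximum weight branching cannot contain both $\overrightarrow{M_kM_i}$ and $\overrightarrow{M_kM_j}$, since moving $M_i$ under $M_j$ would increase its weight. In either case a vertex with $c\geq1$ children loses at least $c-1$ of them. These numbers add up to $\ell-1$.

(b) Apply Lemma 1.3, preceded by Lemma 1.4 if necessary. The vertices of the inserted path are comparable with all vertices, so they occur in no pair of Definition 3. □

False negatives do not hide this failure below the root. Without false positives, independent losses at a common rate less than one change neither the order of the frequencies nor the value of $w$ between two alterations.

## 4. RECONSTRUCTION

### 4.1. Smooth Weights

One might hope to correct the algorithm by a better choice of $w$. Whatever the clock, a correct weight must have a singularity.

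**Theorem 2.** *Fix any clock. Suppose that, for some $0<p<u_0<u_1<1$,*

$$W(p,v,p-q)-W(p,v,p)=o(\sqrt q\,)\quad\text{as }q\downarrow0, \tag{3}$$

*uniformly for $v\in[u_0,u_1]$. Then among the timed trees with three alterations there is one that $W$ does not reconstruct, and one that is not the unique maximum weight branching for $W$.*

Condition (3) holds for $w$, for covariance and correlation, and for the CAPRESE score with any fixed shrinkage coefficient, since these are smooth at the points in question. It also holds for the mutual information used by Chow and Liu (1968), where the difference is $O(q\log(1/q))$.

For $u_0\le v<u\le u_1$ we compare two trees with $p_m=u$, $p_j=v$ and $p_i=p$. The *path* is $M_0\to M_m\to M_j\to M_i$. In the *fork*, $M_m$ is the child of the root, and both $M_i$ and $M_j$ are children of $M_m$.

**Lemma 2.1.** *In the fork, $q=P(X_i=1,X_j=0)$ satisfies $q\le C(u-v)^2$ whenever $u-v\le\delta$, where $C,\delta>0$ do not depend on $u,v$.*

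*Proof.* Let $\nu,x,y$ be the rates of $M_m,M_i,M_j$. As $u$ increases, $\nu$ increases and $x$ decreases. Hence $0<\nu_0\le\nu\le\nu_1$ and $x\le x_1$ for constants $\nu_0,\nu_1,x_1$. On $(0,\infty)$ the variable $\tau-S_m$ has density

$$f(s)=\nu\,\mathbb E[e^{-\nu(\tau-s)};\,\tau>s]\le\nu_1.$$

Choose $t>0$ with $P(\tau>t)>0$. For $s\le t$ we have $f(s)\ge c=\nu_0\mathbb E[e^{-\nu_1\tau};\tau>t]>0$. Therefore

$$u-v=\int_0^\infty e^{-ys}f(s)\,ds\ge c\int_0^te^{-ys}ds,\qquad q=\int_0^\infty(1-e^{-xs})e^{-ys}f(s)\,ds\le\frac{x_1\nu_1}{y^2}.$$

If $u-v$ is small enough, the first inequality forces $y>1/t$, and then $u-v\ge c/(2y)$. Substituting this in the second proves the lemma. □

*Proof of Theorem 2.* Suppose that either conclusion fails, and write $h(v)=W(p,v,p)$. In both trees $M_i$ is a leaf, so in either case its true incoming edge must be strictly heavier than the alternative. The path gives $h(v)>h(u)$, and the fork gives $h(u)>W(p,v,p-q)$. By Eq. (3) and Lemma 2.1, for each $\epsilon>0$ and all sufficiently small $u-v$,

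$$0<h(v)-h(u)<W(p,v,p)-W(p,v,p-q)\le\epsilon(u-v).$$

Summing over a fine partition of $[u_0,u_1]$ gives $0<h(u_0)-h(u_1)\le\epsilon(u_1-u_0)$ for every $\epsilon>0$, which is impossible. □

### 4.2. A Square-Root Weight

For $\kappa\ge0$ define

$$W_\kappa(p_i,p_j,p_{ij})=-p_j-\kappa\sqrt{r_{ji}}. \tag{4}$$

This weight prefers the rarest candidate, with a penalty for tumors in which $M_i$ occurs without that candidate. It involves neither the rates nor the clock.

**Theorem 3.** *If $\kappa\ge\sqrt2$, then $W_\kappa$ reconstructs every timed tree with an IFR clock and every untimed tree. For these trees and $\kappa=\sqrt8$, the weight of the parent of $M_i$ exceeds that of every other vertex outside the subtree of $M_i$ by at least $\beta/2$. If $\kappa<\sqrt2$, then $W_\kappa$ fails on some tree with an exponential clock.*

In the next two lemmas, the tree is untimed or has an IFR clock, and $M_m$ is the parent of $M_i$. Expectations are conditional on $X_m=1$, and $\pi=p_i/p_m$. Let $Z$ be the conditional probability of $X_i=1$ given all random variables of the model except that of the edge into $M_i$. Thus $Z=1-e^{-\lambda_i(\tau-S_m)}$ in a timed tree, $Z=\pi$ in an untimed tree, and $\mathbb EZ=\pi$.

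**Lemma 3.1.** *For $0\le c\le1$,*

$$\mathbb E\min(Z,c)\ge\pi\left[1-(1-c)^{1/\pi}\right]. \tag{5}$$

*Proof.* Put $\theta=1/\pi-1$. The right side equals $\int_0^c(1-z)^\theta dz$. It is at most $\min(\pi,c)$, which settles the untimed case.

In the timed case, substitute $z=1-e^{-\lambda_is}$. Then

$$P(Z>z\mid X_m=1)-(1-z)^\theta=G_m(s)-e^{-\theta\lambda_is}.$$

By Lemma 0 this difference is first nonnegative and then nonpositive. Its integral over $0\le z\le1$ is $\pi-\pi=0$, so its integral over $[0,c]$ is nonnegative. □

**Lemma 3.2.** *If $M_j$ is outside the subtree of $M_i$, then*

$$r_{ji}\ge\tfrac12r_{jm}^2, \tag{6}$$

*strictly when $r_{jm}>0$, and*

$$P(X_i\ne X_j)\ge\tfrac12\min(p_i,\;p_m-p_i). \tag{7}$$

*Proof.* The value of $X_j$ does not involve the edge into $M_i$. With $a=r_{jm}$ we therefore have

$$\pi r_{ji}=\mathbb E[Z;\,X_j=0]\ge\mathbb E\min(Z,c)-c(1-a).$$

Take $c=\pi a$, and use Eq. (5) and $(1-\pi a)^{1/\pi}\le e^{-a}$. This gives

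$$r_{ji}\ge1-e^{-a}-a+a^2\ge a^2/2,$$

and the last inequality is strict for $a>0$.

For the same reason, $P(X_i\ne X_j\mid X_m=1)\ge\mathbb E\min(Z,1-Z)$. By Eq. (5) with $c=1/2$ and the concavity of $1-2^{-\theta}$,

$$\mathbb E\min(Z,1-Z)=2\,\mathbb E\min(Z,\tfrac12)-\pi\ge\pi(1-2^{-\theta})\ge\tfrac\pi2\min(\theta,1)=\tfrac12\min(1-\pi,\pi).$$

Multiplication by $p_m$ gives Eq. (7). □

*Proof of Theorem 3.* Descendants of $M_i$ are rarer than $M_i$ and are not candidates. Let $M_j\ne M_m$ be outside the subtree of $M_i$.

First we check that $P(X_j\ne X_m)\ge\beta/2$. If $M_j$ is a descendant of $M_m$, this probability is $p_m-p_j\ge\beta$. Otherwise $m\ne0$, and we apply Eq. (7) to $M_m$ in place of $M_i$, noting that $p_m\ge\beta$.

Put $A=P(X_m=1,X_j=0)$ and $B=P(X_m=0,X_j=1)$. Then $A+B\ge\beta/2$ and $p_j-p_m=B-A$. Since $r_{mi}=0$ and $r_{jm}\ge A$, Eq. (6) shows that the advantage of the parent over $M_j$ is

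$$p_j-p_m+\kappa\sqrt{r_{ji}}\ \ge\ B+\left(\frac{\kappa}{\sqrt2}-1\right)A, \tag{8}$$

with strict inequality when $A>0$ and $\kappa>0$. Hence the advantage is positive for $\kappa\ge\sqrt2$, and at least $\beta/2$ for $\kappa=\sqrt8$.

For sharpness, let $\tau$ be standard exponential. Let $M_i$ be a child of the root with rate $x$, and let $M_j$ end a separate path of $d$ edges of rate $d/t$. Letting $x\to0$ and then $d\to\infty$ gives

$$p_i\to0,\qquad p_j\to e^{-t},\qquad r_{ji}\to\int_0^tse^{-s}ds\le t^2/2.$$

The limiting advantage of the root is at most $e^{-t}-1+\kappa t/\sqrt2$. This is negative for small $t$ if $\kappa<\sqrt2$. □

### 4.3. Other Clocks

If the weight may be adapted to the clock, only atoms are an obstacle.

**Theorem 4.** *For a given clock, some continuous weight reconstructs all timed trees if and only if there is no $a$ with $P(\tau=a)>0$ and $P(\tau>a)>0$.*

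For the construction, consider all timed trees with this clock, all edges $\overrightarrow{M_mM_i}$, and all $M_j$ outside the subtree of $M_i$. Let $\Omega(p,q)$ be the supremum of $P(X_m=1,X_j=0)$ over those with $p_i\ge p$ and $P(X_i=1,X_j=0)\le q$. An empty supremum is zero.

**Lemma 4.1.** *If there is no such atom, then $\Omega(p,q)\to0$ as $q\to0$, for each $p>0$.*

*Proof.* For every $t>0$,

$$P(X_i=1,X_j=0)\ge(1-e^{-t})\left[P(X_m=1,X_j=0)-P(0<\tau-S_m\le t/\lambda_i)\right].$$

So it suffices to show that the last probability tends to zero with $t$, uniformly subject to $p_i\ge p$. Since $p\le P(E_i<\tau)$, the rate $\lambda_i$ is bounded away from zero. The atomless part of the clock has a uniformly continuous distribution function, so its contribution tends to zero uniformly.

There remains at most one atom $b$, and then $\tau\le b$. The function $F(s)=P(S_m<s)$ is log-concave by Prékopa's theorem. With $c=p/2$,

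$$p\le P(S_m+E_i<b)\le F(b-c/\lambda_i)+c,$$

so $F(b-c/\lambda_i)\ge c$. For $t\le c$, log-concavity gives $F(b-t/\lambda_i)\ge c^{t/c}F(b)$. The atom thus contributes at most $1-c^{t/c}$, which also tends to zero. □

*Proof of Theorem 4.* Suppose that there is no such atom. For $q>0$, let $\tilde\Omega(p,q)$ be the average of $\Omega$ over $[p/2,p]\times[q,2q]$, and put $\tilde\Omega(p,0)=0$. By monotonicity and Lemma 4.1, $\Omega(p,q)\le\tilde\Omega(p,q)\le\Omega(p/2,2q)$, and $\tilde\Omega$ is continuous for $p>0$, $q\ge0$. Take

$$W(p,v,z)=-v-2\tilde\Omega(p,p-z).$$

In the notation of Eq. (8), the advantage of the parent is at least $B-A+2A=P(X_j\ne X_m)$. This is positive, because distinct vertices of a timed tree differ with positive probability.

Conversely, suppose that $a$ is such an atom and that a continuous $W$ reconstructs all trees. Put $u=P(\tau\ge a)$ and $v=P(\tau>a)$, and choose $0<p<v$. A path with frequencies $u,v,p$ gives $W(p,v,p)>W(p,u,p)$; if $u=1$, the first of these vertices is the root.

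Using long paths with small variance, construct a sequence of trees in which $M_j$ is a descendant of $M_m$, both $S_m$ and $S_j$ tend to $a$ in probability, and $P(S_m<a<S_j)\to1$. Then $p_m\to u$ and $p_j\to v$. Attach a new leaf $M_i$ to $M_m$ with $p_i=p$. Its rate stays bounded, for otherwise $\limsup p_i\ge v>p$. Consequently

$$p_i-p_{ij}\le P(E_i<S_j-S_m)\to0.$$

Passing to the limit in $W(p,p_m,p)>W(p,p_j,p_{ij})$ gives $W(p,u,p)\ge W(p,v,p)$, a contradiction. □

## 5. ERRORS AND SAMPLE SIZE

Suppose that we observe $N$ independent copies of a binary vector $Y$, a corrupted version of $X$, with $Y_0=1$.

**Definition 4.** The errors have *level* $\eta$ if, given $X$, each present alteration is missed with probability at most $\eta$, and each absent alteration $M_j$ is reported with probability at most $\eta p_j$.

The error probabilities may depend on the alteration and on $X$, and errors within a tumor may be dependent. Independent errors with common false negative and false positive rates $\varepsilon_-,\varepsilon_+$, as in Szabo and Boucher (2002), have level $\max(\varepsilon_-,\varepsilon_+/p_{\min})$.

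**Theorem 5.** *Let $T$ be untimed, or timed with an IFR clock, and let the errors have level $\eta\le\beta^2/400$. If $0<\xi<1$ and*

$$N\ge\frac{1030\,\ln(2n^2/\xi)}{p_{\min}\,\beta^2}, \tag{9}$$

*then the greedy algorithm with weight $W_{\sqrt8}$, applied to the observed frequencies, returns $T$ with probability at least $1-\xi$.*

*Proof.* Let stars denote probabilities for $Y$. We have $|p_j^*-p_j|\le\eta p_j$. If $M_m$ is the parent of $M_i$, then

$$P(Y_i=1,Y_m=0)\le P(X_i=0,Y_i=1)+P(X_i=1,Y_m=0)\le2\eta p_i,$$

so $r_{mi}^*\le2\eta/(1-\eta)$. For any $j\ne i$ we have $P(Y_i=1,Y_j=0)\ge(1-2\eta)p_ir_{ji}$. Hence $r_{ji}^*\ge(1-3\eta)r_{ji}$ and $\sqrt{r_{ji}^*}\ge\sqrt{r_{ji}}-3\eta$. By Theorem 3, the advantage of the parent over each other vertex outside the subtree of $M_i$ is still at least

$$\frac\beta2-(2+3\sqrt8)\eta-4\sqrt{\frac\eta{1-\eta}}>\frac\beta4.$$

Let $c=\beta/32$, and let hats denote observed frequencies. Suppose that

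$$|\hat p_j-p_j^*|<c,\qquad\left|\sqrt{\hat r_{ji}}-\sqrt{r_{ji}^*}\right|<c\qquad(1\le i,j\le n,\ i\ne j). \tag{10}$$

Each advantage then changes by less than $2(1+\sqrt8)c<\beta/4$. Also $\beta-2\eta-2c>0$, so every alteration is observed less often than its parent. When $M_i$ is visited, its descendants have been removed and its parent is available. The algorithm therefore returns $T$.

A binomial proportion $\hat r$ from $k$ trials with mean $r$ satisfies $P(|\sqrt{\hat r}-\sqrt r|\ge c)\le2e^{-kc^2}$ (Okamoto, 1958). Apply this conditionally on the number $N_i$ of tumors with $Y_i=1$, counting $N_i=0$ as a failure. Each inequality of the second type in Eq. (10) fails with probability at most

$$2\,\mathbb Ee^{-N_ic^2}\le2\exp\left(-Np_i^*(1-e^{-c^2})\right)\le2\exp\left(-\frac{Np_{\min}\beta^2}{1030}\right).$$

By Hoeffding's inequality, each of the first type fails with probability at most $2e^{-2Nc^2}$, which is smaller. A union bound over the $n^2$ inequalities completes the proof. □

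No method can improve the order of the error level, or the order of Eq. (9) apart from its logarithm, for the whole class of trees in Theorem 5.

**Theorem 6.** *Let $0<b\le1/8$ and $0<p\le1/2$. Consider the timed trees with two alterations, an exponential clock, $\beta\ge b$ and $p_{\min}\ge p$.*

*(a) Two of them, with different topologies, give the same distribution when one is observed without errors and the other with independent errors at rates $\varepsilon_+=0$ and $\varepsilon_-\le8b^2$.*

*(b) Even without errors, a method that is correct with probability greater than $3/4$ on each of them needs $N>1/(32pb^2)$.*

*Proof.* Take a clock of mean one. Let $M_1,M_2$ be children of the root with $p_1=p$ and $p_2=1-2b$. Their rates are $x=p/(1-p)\le2p$ and $y=1/(2b)-1$. Then

$$q=P(X_1=1,X_2=0)=\frac{x}{(1+y)(1+x+y)}\le8pb^2.$$

(a) Put $\varepsilon_-=q/p\le8b^2\le b$. Take the path $M_0\to M_2\to M_1$ with frequencies $(1-2b)/(1-\varepsilon_-)$ and $p/(1-\varepsilon_-)$. Its two gaps are at least $2b-\varepsilon_-\ge b$ and $1/4$. After the errors it has $p_1^*=p$, $p_2^*=1-2b$ and $p_{12}^*=p-q$. These three numbers determine the distribution and agree with those of the first tree.

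(b) The error-free path with frequencies $1-2b$ and $p$ is at total variation distance $2q\le16pb^2$ from the first tree. If $N\le1/(32pb^2)$, the distributions of the samples are within $1/2$ of each other. The two success probabilities then add up to at most $3/2$. □

## 6. EXAMPLE: THREE UNRELATED ALTERATIONS

Let $M_1,M_2,M_3$ be children of the root with rates $1,3,9$, and let the clock be exponential with mean one. Their frequencies are $1/2$, $3/4$ and $9/10$, and $p_{12}=9/20$, $p_{13}=27/55$, $p_{23}=189/260$. The only candidate parent for $M_3$ is the root. The other choices are shown below, with the winners in bold.

| Alteration | Candidate parent | $e^{w}$ | $W_{\sqrt8}$ |
|---|---|---|---|
| $M_1$ | $M_0$ | 0.667 | **−1.000** |
| $M_1$ | $M_2$ | **0.720** | −1.644 |
| $M_1$ | $M_3$ | 0.701 | −1.281 |
| $M_2$ | $M_0$ | 0.571 | **−1.000** |
| $M_2$ | $M_3$ | **0.587** | −1.396 |

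Given unlimited error-free data, the standard algorithm reports the linear pathway $M_0\to M_3\to M_2\to M_1$, although the three waiting times are independent. The square-root weight returns the true tree.

## 7. DISCUSSION

For timed trees, non-skewness is a strong assumption about when tumors are observed. Under the exponential clock it excludes all branching. The failure of the standard weight is systematic, so a spurious edge such as those in Section 6 persists as the sample grows. Changing to another smooth measure of association cannot remove all such failures. For IFR clocks the weight in Eq. (4) does, and it keeps the algorithm's $O(n^2)$ running time once the frequencies are computed.

The error level in Theorem 5 is small. It does not cover the renal carcinoma analysis of Szabo and Boucher (2008), where $\beta=0.031$ and the estimated false negative rate is $0.228$. Theorem 6 shows that a restriction of order $\beta^2$ is unavoidable in general, but its examples have two alterations. It does not exclude greater tolerance for larger trees whose error rates are common to all alterations and can be estimated.

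## References

1. Barlow RE and Proschan F. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, New York, 1975.
2. Beerenwinkel N and Sullivant S. Markov models for accumulating mutations. *Biometrika* 2009; **96**: 645–661.
3. Chow CK and Liu CN. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 1968; **14**: 462–467.
4. Desper R, Jiang F, Kallioniemi OP, Moch H, Papadimitriou CH and Schäffer AA. Inferring tree models for oncogenesis from comparative genome hybridization data. *J. Comput. Biol.* 1999; **6**: 37–51.
5. Gerstung M, Baudis M, Moch H and Beerenwinkel N. Quantifying cancer progression with conjunctive Bayesian networks. *Bioinformatics* 2009; **25**: 2809–2815.
6. Okamoto M. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 1958; **10**: 29–35.
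7. Olde Loohuis L, Caravagna G, Graudenzi A, Ramazzotti D, Mauri G, Antoniotti M and Mishra B. Inferring tree causal models of cancer progression with probability raising. *PLoS ONE* 2014; **9**: e108358.
8. Prékopa A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 1973; **34**: 335–343.
9. Szabo A and Boucher K. Estimating an oncogenetic tree when false negatives and positives are present. *Math. Biosci.* 2002; **176**: 219–236.
10. Szabo A and Boucher KM. Oncogenetic trees. In Tan WY and Hanin L (eds.), *Handbook of Cancer Models with Applications*, Chapter 1. World Scientific, Singapore, 2008.
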